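# One Measure for All Policies: Sharp Coverability Bounds for Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the stationary distributions of all policies of a Lipschitz MDP lie below one finite measure. Kar and Singh assume such a measure in order to run policy zooming in a weighted metric. Its least mass $\kappa$ is an average-reward form of the coverability coefficient. Let the states lie in $[0,1]^d$, and let the transition kernel be $L$-Lipschitz in total variation. No transition density is assumed.

With $K$ actions the measure always exists, and the worst-case $\kappa$ is $\Theta_d(L^dK^{(d+1)/2})$. With actions in $[0,1]$ it is guaranteed to exist exactly when $L<2$. For $L>2$, dominating all but mass $\epsilon$ costs $\Theta((\log\frac1\epsilon)^\gamma)$, where $\gamma=\log(L/2)/\log(1+1/d)$. With actions in $[0,1]^m$, $m\ge2$, the cost is $\epsilon^{-(m-1)+o(1)}$ for every $d$.

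These bounds give the best exponents for the continuity of the average reward in the weighted metric. With $K$ actions and a finite class of candidate kernels, they also give regret $\tilde O(\sqrt{L^dK^{(d+3)/2}T})$ without any eluder-type condition. A lower bound matches this in $L$, $K$ and $T$.

## 1 Introduction

In reinforcement learning (RL) on a continuous state space, different policies may spend their time in very different places. Many analyses limit this by assuming that one distribution $\nu$ covers them all: the stationary distribution $\mu_\phi$ of each policy $\phi$ satisfies
$$\mu_\phi\le\kappa\nu. \tag{1}$$

Kar and Singh (2024) bound the regret in Lipschitz Markov decision processes (MDPs) by the zooming dimension of a policy class. That dimension depends on the metric placed on policies. The supremum metric is often too strong. With finitely many actions, for instance, it makes every policy class discrete. Their Theorem 4.1(ii) shows that the average reward is also Lipschitz in the much weaker $L^1(\nu)$ metric, provided that (1) holds.

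Condition (1) is immediate when the kernel has a bounded density. A Lipschitz kernel need not have one with respect to any finite measure. This leads to our question: *does the Lipschitz condition alone imply (1), and with what $\kappa$?* We answer it for finite, scalar and vector actions. Where (1) fails, we find the rate at which it fails.

**Writing actions into the state.** A short calculation explains the exponent $(d+1)/2$. A controller spreads its reachable mass by recording its past actions in the state. After $j$ steps there are $K^j$ histories. Inside a cell of side $1/L$, they can be recorded only at spacing $K^{-j/d}/L$. A Lipschitz kernel can treat such close states differently only with probability about $K^{-j/d}$. The next step therefore multiplies the reachable mass by $K^{1-j/d}$. This is a gain while $j<d$, and the gains multiply to $K^{(d+1)/2}$.

### 1.1 Challenges

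Discretization gives only approximate domination, with a constant that diverges as the cells shrink. The one-step kernel does not help either, since even the $(d-1)$-step distributions admit no uniform bound. Exact domination first appears at step $d$, which is a borderline case. There one must show that a kernel cannot repeat the construction above at many scales at once.

### 1.2 Contributions

1. With $K$ actions, $d$ transitions bring every initial distribution, under every control rule, below one measure of mass $O_d(L^dK^{(d+1)/2})$. This is optimal up to a factor depending only on $d$ (Theorem 3.1).

2. With scalar actions, we locate a threshold at $L=2$ and find the exact order of approximate domination above it (Theorem 3.2). With vector actions, we find the exact polynomial exponent, which does not involve the state dimension (Theorem 3.3).

3. We remove assumption (1) from the weighted continuity theorem of Kar and Singh on bounded state spaces, with optimal exponents (Corollary 3.4).

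4. We show that the same power of $K$ governs learning. For a finite model class, the minimax regret is $\sqrt{L^dK^{(d+3)/2}T}$, up to logarithmic and mixing-time factors (Theorems 5.1 and 5.2).

### 1.3 Past Works

*Lipschitz MDPs*: Regret bounds usually come from discretizing the states and actions (Ortner and Ryabko 2012; Sinclair, Banerjee, and Yu 2023) or the policies (Kar and Singh 2024). The closest work is that of Song et al. (2024). They analyze latent dynamics that are Lipschitz in total variation through a variant of coverability. Their sample complexity has an exponent in $1/\epsilon$ that grows with the state and action dimensions. Summing the kernel over a net dominates all but mass $\epsilon$ at a cost of order $K(L/\epsilon)^d$, or $(L/\epsilon)^{d+m}$ for continuous actions. We know of no better earlier bound.

*Coverability*: Xie et al. (2023) introduced the coverability coefficient and showed that, with Bellman completeness, it yields $\sqrt T$ regret. The standard examples with a finite coefficient are tabular, block and low-rank MDPs (see Amortila, Foster, and Krishnamurthy 2024). For average reward, He, Zhong, and Yang (2024) obtain $\sqrt T$ regret under a bounded eluder-type coefficient. Our passage from coverability to regret adapts the argument of Xie et al. to optimistic maximum likelihood (Liu et al. 2022), and we claim no novelty for that step.

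*Analytic tools*: We use a Sobolev inequality weighted by a maximal function, of the kind studied by Pérez and Rela (2019). We prove the form we need with the methods of Hedberg (1972) and Maz'ya (2011). The intermediate bounds $\mu(E)\le A\nu(E)^{j/d}$ have the shape familiar from the factorization theorem of Pisier (1986).

## 2 Problem Setup

**Notation.** For a signed measure $\sigma$, $\|\sigma\|$ is its total variation norm and $\sigma^+$ its positive part. For probability measures, $\|(\mu-\mu')^+\|=\frac12\|\mu-\mu'\|$. For a vector, $|x|$ is the supremum norm, except that $|\nabla f|:=\sum_i|\partial_if|$. The positive constants $c_d,C_d$ depend only on $d$ and may change between lines. We use $0^0=1$.

The MDP is $\mathcal M=(\mathcal S,\mathcal A,p,r)$, with $\mathcal S\subseteq[0,1]^d$ Borel and rewards in $[0,1]$. The action space is one of the following:

- $\{1,\dots,K\}$, with distance $\rho_{\mathcal A}=1$ between distinct actions;
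- $[0,1]^m$, with $\rho_{\mathcal A}(a,a')=|a-a'|$.

We write $p(s,a)$ for the law of the next state. A policy is a measurable map $\phi:\mathcal S\to\mathcal A$, and $P_\phi$ is the kernel it induces.

**Assumption 2.1 (Lipschitz continuity).** There are $L\ge1$ and $L_r$ such that, with $\rho=|s-s'|+\rho_{\mathcal A}(a,a')$,
$$\|p(s,a)-p(s',a')\|\le L\rho,\qquad |r(s,a)-r(s',a')|\le L_r\rho .$$

**Assumption 2.2 (Ergodicity).** There are $C_0\ge1$ and $\alpha\in(0,1)$ such that each $\phi$ in the comparator class $\Phi$ has a stationary distribution $\mu_\phi$ with
$$\|P_\phi^t(s,\cdot)-\mu_\phi\|\le C_0\alpha^t\quad\text{for all }s\text{ and }t\ge0.$$

These are the two standing assumptions of Kar and Singh. Assumption 2.1 is in force throughout. Our upper bounds on domination do not use Assumption 2.2.

Put $\tau=C_0/(1-\alpha)$ and $J(\phi)=\int r(s,\phi(s))\,\mu_\phi(ds)$. The regret is
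$$\mathcal R_\Phi(T)=T\sup_{\phi\in\Phi}J(\phi)-\sum_{t=0}^{T-1}r(s_t,a_t).$$

**Domination constant.** A measure $\nu$ is an *$\epsilon$-envelope* if $\|(\mu-\nu)^+\|\le\epsilon$ for every stationary distribution $\mu$ of every policy. Define
$$\kappa_\epsilon=\inf\{\|\nu\|:\nu\text{ is an }\epsilon\text{-envelope}\},\qquad \kappa=\kappa_0 .$$
Thus $\kappa$ is the best constant in (1) for the class of all policies.

**Weighted metric.** For a probability measure $\nu$, let
$$\rho_\nu(\phi,\phi')=\int\rho_{\mathcal A}(\phi(s),\phi'(s))\,\nu(ds).$$
The modulus of continuity of $J$ is
$$\Omega_\nu(u)=\sup\{|J(\phi)-J(\phi')|:\phi,\phi'\in\Phi,\ \rho_\nu(\phi,\phi')\le u\}.$$

## 3 Domination Bounds

Every example in this section satisfies Assumption 2.2 with $\Phi$ the class of all policies.

**Theorem 3.1 (Finitely many actions).** Let $\mathcal A=\{1,\dots,K\}$.

(i) There is a measure $\nu$ with $\|\nu\|\le C_dL^dK^{(d+1)/2}$ such that
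$$\mathbb P(s_t\in E)\le\nu(E)\qquad\text{for all Borel }E\text{ and all }t\ge d.$$
This holds for every initial distribution and every randomized, history-dependent control rule. In particular, $\kappa\le C_dL^dK^{(d+1)/2}$.

(ii) There is $L_0(d)$ such that, for all $K\ge2$ and $L\ge L_0(d)$, some MDP has $\kappa\ge c_dL^dK^{(d+1)/2}$.

**Theorem 3.2 (Scalar actions).** Let $\mathcal A=[0,1]$.

(i) If $L<2$, then $\kappa$ is bounded by a constant depending only on $d$ and $L$. If $L\ge2$, some MDP has $\kappa=\infty$.

(ii) Let $L>2$ and
$$\gamma=\frac{\log(L/2)}{\log(1+1/d)}.$$
Every MDP has $\kappa_\epsilon\le C(\log\frac1\epsilon)^\gamma$ for all $\epsilon\in(0,\frac14]$. Some MDP has $\kappa_\epsilon\ge c(\log\frac1\epsilon)^\gamma$ for all such $\epsilon$. Here $c,C>0$ depend only on $d$ and $L$.

**Theorem 3.3 (Vector actions).** Let $\mathcal A=[0,1]^m$ with $m\ge2$. For each $\eta>0$, every MDP has
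$$\kappa_\epsilon\le C(d,m,L,\eta)\,\epsilon^{-(m-1)-\eta}\qquad\text{for all }\epsilon\in(0,1).$$
Some MDP with $L=1$ has $\kappa_\epsilon\ge c(m)\,\epsilon^{-(m-1)}(\log\frac1\epsilon)^{-2m}$ for all small $\epsilon$.

Full proofs are in Appendices A and B.

*Proof sketch of the upper bounds.* For Theorem 3.1, we show by induction that $\mathbb P(s_t\in E)\le A_j\nu_j(E)^{j/d}$ for $t\ge j$. The function $\max_ap(\cdot,a)(E)$ is Lipschitz, and a weighted integral of its gradient is bounded by a measure of $E$. A Sobolev inequality then raises the exponent by $1/d$, at a price of $LK^{(j+1)/d}$.

For Theorem 3.2, one transition turns an $\epsilon$-envelope into an $\epsilon^{1+1/d}$-envelope and multiplies its mass by about $L/2$.

For Theorem 3.3, we expand the kernel over dyadic scales, starting from a fine but fixed grid. The state dimension enters only through that grid. ∎

**Corollary 3.4 (Continuity in the weighted metric).** Under Assumptions 2.1 and 2.2, there is a probability measure $\nu$ satisfying the following bound.

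| Action space | Bound on $\Omega_\nu(u)$ |
|---|---|
| $K$ actions | $C_d(L_r+\tau L)L^dK^{(d+1)/2}\,u$ |
| $[0,1]$, $L<2$ | $O(u)$ |
| $[0,1]$, $L>2$ | $u(\log\frac1u)^{\gamma+o(1)}$ as $u\to0$ |
| $[0,1]^m$, $m\ge2$ | $u^{1/m-o(1)}$ as $u\to0$ |

In the worst case, no choice of $\nu$ improves the exponents $(d+1)/2$, $\gamma$ or $1/m$.

The proof is in Appendix C.

**Remark 3.5 (Boundedness is needed).** Label an infinite binary tree by the integers. Let two actions move to the chosen child with probability $3/4$, and to the root otherwise. This kernel is $2$-Lipschitz and uniformly ergodic. However, $\kappa\ge\frac14\sum_j2^j(3/4)^j=\infty$.

**Remark 3.6 (Fewer than $d$ steps do not suffice).** Take $dn^d+1$ points at mutual distance at least $\delta=c_d/n$. Arrange all but one of them in $n^d$ chains of $d$ points. Let a single action advance along the chain with probability $\delta/2$, and send all remaining probability to the spare point. The kernel is $1$-Lipschitz. Dominating the laws of $s_{d-1}$ from all starting points needs mass $n^d(\delta/2)^{d-1}$, which is unbounded in $n$.

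## 4 Algorithm

Now let there be $K$ actions. The agent knows $r$ and a finite class $\mathcal P$ of kernels that contains $p$. Each $q\in\mathcal P$ satisfies Assumption 2.2, and $J_q$ denotes the average reward under $q$. The class $\Phi$ is arbitrary, so its zooming dimension may be infinite.

Likelihoods are taken with respect to the kernel $\sum_{q\in\mathcal P}q$. Let $\Gamma=C_dL^dK^{(d+3)/2}$ be $K$ times the bound in Theorem 3.1(i). The algorithm uses $\Gamma$, but not the measure $\nu$.

**Algorithm 1 (Optimistic maximum likelihood).** Given $T\ge2$, set
$$B=1+\Big\lceil\frac{\log(C_0T)}{1-\alpha}\Big\rceil,\qquad n=\Big\lceil\sqrt{T/(B\Gamma)}\Big\rceil,\qquad \beta=\log(|\mathcal P|T).$$
In episodes $k=1,2,\dots$, until time $T$:

1. Compute the log-likelihood $\ell(q)$ of the recorded transitions, and let $\mathcal P_k=\{q:\ell(q)\ge\max_{\mathcal P}\ell-2\beta\}$.
2. Choose $(q_k,\phi_k)\in\mathcal P_k\times\Phi$ that maximizes $J_q(\phi)$ to within $1/T$.
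3. Play $\phi_k$ for $n$ blocks of $B$ steps. Record the last transition of each block.

## 5 Regret Analysis

**Theorem 5.1.** Algorithm 1 satisfies
$$\mathbb E\,\mathcal R_\Phi(T)\le C_d\,\tau^{3/2}\log T\,\sqrt{L^dK^{(d+3)/2}\,T\log(|\mathcal P|T)} .$$

**Theorem 5.2.** Let $K\ge2$ and $L\ge L_0(d)$, and let $T$ be large enough in terms of $d,K,L$. Take $\Phi$ to be the class of all policies. There are a reward function, an initial state, and a class $\mathcal P$ of $L$-Lipschitz kernels such that:

- $\tau\le C_d\log L$ and $\log|\mathcal P|\le C_d\log(KL)$;
- every algorithm has, for some $p\in\mathcal P$,
$$\mathbb E\,\mathcal R_\Phi(T)\ge c_d\sqrt{L^dK^{(d+3)/2}\,T}.$$

Both theorems are proved in Appendix D. On the instances of Theorem 5.2, the two bounds differ only by factors polylogarithmic in $K$, $L$ and $T$.

**Remark 5.3.** A Lipschitz MDP is often pictured as a tabular MDP with $L^d$ states, one for each cell on which the kernel is roughly constant. That picture suggests regret $\sqrt{L^dKT}$ when a small model class is given. The true order is larger by $K^{(d+1)/4}$.

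## 6 Conclusion

On a bounded state space with finitely many actions, the domination assumption behind weighted policy zooming follows from Lipschitz continuity. With continuous actions it can fail, at a polylogarithmic rate for scalar actions and a polynomial rate for vector actions.

Three limitations remain. The measure $\nu$ depends on the unknown kernel, so Corollary 3.4 does not by itself give a model-free learner a metric to use. Theorem 5.1 needs a model class, and its dependence on $\tau$ is not optimized. Finally, we have not determined the subpolynomial factor in Theorem 3.3.

## A Finitely Many Actions

### A.1 The upper bound

Let $Q=[0,1]^d$ and $\theta=1-1/d$. We use three classical facts.

**(F1) Whitney extension** (Stein 1970, Ch. VI; Johnson, Lindenstrauss, and Schechtman 1986). An $L$-Lipschitz map from a subset of $\mathbb R^d$ into a Banach space has a $C_dL$-Lipschitz extension to $\mathbb R^d$. One first extends to the closure by continuity. The remaining values are convex combinations of values on the closure, with weights that do not depend on the map.

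**(F2) Potential estimate** (Gilbarg and Trudinger 2001, Lemma 7.16). For Lipschitz $g:Q\to\mathbb R$,
$$g(s)\le\int_Qg+C_d\int_Q|\nabla g(y)|\,|s-y|^{1-d}\,dy .$$
Both sides are continuous in $s$, so this holds at every $s\in Q$.

**(F3) Maximal inequality** (Stein 1970, Ch. I). For a probability measure $\nu$, let $M\nu(y)=\sup_{u>0}u^{-d}\nu\{s:|s-y|\le u\}$. The set $\{M\nu>\lambda\}$ has Lebesgue measure at most $C_d/\lambda$.

For a probability measure $\nu$ on $Q$, put $w=(M\nu)^\theta$, with $w=1$ if $d=1$. Taking $u=1$ shows that $w\ge1$ on $Q$. Since $\theta<1$, (F3) gives $\int_Qw\le C_d$. Define the weighted Sobolev norm
$$N_\nu(f)=\int_Q(|f|+|\nabla f|)\,w .$$

**Lemma A.1.** Let $f:Q\to[0,1]$ be $L$-Lipschitz, with $L\ge1$. For $j=0,\dots,d-1$,
$$\int_0^{\max f}\nu(f>t)^{j/d}\,dt\le C_dL\,\big(N_\nu(f)/L\big)^{(j+1)/d}.$$

*Proof.* Write $X=N_\nu(f)$. We may assume $X>0$.

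*The case $j=0$.* Split the integral in (F2) at $|s-y|=u$. This gives
$$f(s)\le\int_Q f+C_d(Lu+u^{1-d}X).$$
Take $u=(X/L)^{1/d}$, and note that $\int_Q f\le\min\{X,L\}\le Lu$. Hence
$$\max f\le C_dL(X/L)^{1/d}. \tag{2}$$

*The case $j=d-1\ge1$.* Let $\nu(E)>0$ and $M\nu(y)<\infty$. Summing over dyadic annuli inside radius $u$ gives
$$\int_E|s-y|^{1-d}\,\nu(ds)\le2^du\,M\nu(y)+u^{1-d}\nu(E).$$
With $u=(\nu(E)/M\nu(y))^{1/d}$, the right side is at most $C_d\nu(E)^{1/d}w(y)$.

Suppose $g\ge0$ is Lipschitz and $g\ge t$ on $E$. Integrate (F2) over $E$ against $\nu$, and use $\nu(E)\le\nu(E)^{1/d}$. We get $t\nu(E)\le C_d\nu(E)^{1/d}N_\nu(g)$, that is,
$$t\,\nu(E)^\theta\le C_dN_\nu(g).$$

For $k\in\mathbb Z$, apply this with $g_k=\min\{(f-2^k)^+,2^k\}$, $E=\{f>2^{k+1}\}$ and $t=2^k$. We have $\sum_kg_k=f$, and $\sum_k|\nabla g_k|\le|\nabla f|$ almost everywhere. Therefore
$$\int_0^\infty\nu(f>t)^\theta\,dt\le\sum_k2^{k+1}\nu(f>2^{k+1})^\theta\le C_dX. \tag{3}$$

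*Intermediate $j$.* Put $\lambda=j/(d-1)$. By Hölder's inequality, (2) and (3), the integral is at most
$$(C_dX)^\lambda(\max f)^{1-\lambda}\le C_dL(X/L)^{\lambda+(1-\lambda)/d}.$$
The last exponent equals $(j+1)/d$. ∎

**Proposition A.2 (One step gains $1/d$).** For each probability measure $\nu$ on $\mathcal S$, there is a probability measure $\nu'$, depending only on $\nu$ and $p$, with the following property. Let $0\le j\le d-1$, and suppose that $\mathbb P(s_t\in E)\le A\nu(E)^{j/d}$ for all $E$. Then, however $a_t$ is chosen,
$$\mathbb P(s_{t+1}\in E)\le C_dA\,L\,K^{(j+1)/d}\,\nu'(E)^{(j+1)/d}\qquad\text{for all }E.$$

*Proof.* By (F1), extend each $p(\cdot,a)$ to a map from $Q$ into the probability measures on $\mathcal S$. This multiplies the Lipschitz constant by at most $C_d$, and we keep calling it $L$. Put $f_{a,E}(s)=p(s,a)(E)$.

Let $E_1,E_2,\dots$ be disjoint with union $E$. Then $\sum_nf_{a,E_n}=f_{a,E}\le1$, and
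$$\sum_n|f_{a,E_n}(s)-f_{a,E_n}(s')|\le L|s-s'|.$$
Take difference quotients in each coordinate and apply Fatou's lemma. This gives $\sum_n|\nabla f_{a,E_n}|\le dL$ almost everywhere. Consequently,
$$\sum_a\sum_nN_\nu(f_{a,E_n})\le K(1+dL)\int_Qw\le C_dKL .$$

The series $\sum_nf_{a,E_n}$ thus converges absolutely in the Sobolev space with norm $N_\nu$. Its sum is $f_{a,E}$. So $E\mapsto(f_{a,E})_a$ is a countably additive vector measure of bounded variation. Its variation is a positive measure $\sigma$ satisfying
$$\sum_aN_\nu(f_{a,E})\le\sigma(E),\qquad 0<\|\sigma\|\le C_dKL .$$
Set $\nu'=\sigma/\|\sigma\|$.

Fix $E$ and let $f=\max_af_{a,E}$. This function is $L$-Lipschitz. Its gradient equals $\nabla f_{a,E}$ almost everywhere on $\{f=f_{a,E}\}$. Hence $N_\nu(f)\le\sigma(E)\le C_dKL\,\nu'(E)$. Finally,
$$\mathbb P(s_{t+1}\in E)\le\mathbb Ef(s_t)=\int_0^{\max f}\mathbb P(f(s_t)>u)\,du\le A\int_0^{\max f}\nu(f>u)^{j/d}\,du .$$
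Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.1(i).* At time $t-d$, the hypothesis of Proposition A.2 holds with $j=0$, $A=1$ and any fixed $\nu_0$. Apply the proposition $d$ times. The resulting measure $\nu_d$ depends only on $\nu_0$ and $p$, and
$$\mathbb P(s_t\in E)\le C_dL^dK^{(1+2+\dots+d)/d}\,\nu_d(E)=C_dL^dK^{(d+1)/2}\,\nu_d(E).$$
Starting the chain from a stationary distribution gives the bound on $\kappa$. ∎

**Remark A.3 (Episodic MDPs).** Proposition A.2 can be applied with a different Lipschitz kernel at each step. If the initial state is fixed and $t<d$, start the induction at $j=d-t$ with $\nu=\delta_{s_0}$ and $A=1$. So the state–action coverability coefficient of Xie et al. is at most $C_dL^dK^{(d+3)/2}$ for every horizon.

### A.2 The lower bound

*Proof of Theorem 3.1(ii).* The cube contains $\lfloor L/3\rfloor^d$ boxes of side $1/L$ at mutual distance at least $2/L$. The Lipschitz condition on $p$ is automatic between different boxes, and between different actions.

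Let $N=2^n$ be the largest power of two with $(d+4)N\le\lfloor L/3\rfloor^d$. Choose $L_0(d)$ so that $N\ge16$. Then $N\ge c_dL^d$. Put $b=\lfloor K^{1/d}\rfloor$.

*States.* Take a binary tree of depth $n$, with each internal node in its own box. Each of its $N$ leaves is the *hub* of a gadget, which has the following states.

- There are stages $j=0,\dots,d$, each in its own box. Stage $j$ is a grid of $b^{dj}$ points with spacing $b^{-j}/L$. Its points are labelled by the words of length $j$ over $\mathbb Z/b^d\mathbb Z$. Stage $0$ is the hub, and the points of stage $d$ are called *tips*.
- There are a *good* state and a *bad* state, each in its own box.

This uses at most $(d+4)N$ boxes.

*Transitions.* At every step, the state resets to the root with probability $\eta=1/(2(n+d+1))$. Otherwise action $a$ has the following effect.

- An internal node moves to its child number $a\bmod2$.
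- A word $x$ of length $j<d$ moves to the word $(x,\ a\bmod b^d)$ with probability $q_j=b^{-j}/2$. With the remaining probability it moves to its hub.
- A tip moves to the good or the bad state of its gadget, each with probability $1/2$.
- The good and bad states move to their hub.

Under the same action, two points of one stage-$j$ box have transition laws within $2q_j=b^{-j}$ of each other if $j<d$, and equal laws if $j=d$. So the kernel is $L$-Lipschitz. The resets give Assumption 2.2 with $C_0=2$ and $\alpha=1-\eta$. Hence $\tau\le C_d\log L$.

*Stationary masses.* Let $Y$ be the set of tips, so that $|Y|=Nb^{d^2}$. For $y\in Y$, consider a policy that always steers toward $y$. The gadget of $y$ has stationary mass $(1-\eta)^n$.

Each stage has at most half the mass of the preceding one. The good and bad states together have at most the mass of stage $d$. So the hub carries at least half the mass of the gadget. The stationary mass $\omega$ of $y$, which is the same for every tip, therefore satisfies
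$$\omega\ge\tfrac12(1-\eta)^{n+d}\prod_{j<d}q_j\ge2^{-d-2}\,b^{-d(d-1)/2}.$$
A $0$-envelope gives each tip mass at least $\omega$. Since $(2b)^d\ge K$,
$$\kappa\ge|Y|\,\omega\ge2^{-d-2}Nb^{d(d+1)/2}\ge c_dL^dK^{(d+1)/2}. \tag{4}$$
∎

## B Continuous Actions

### B.1 Proof of Theorem 3.2

Put $\Lambda=L/2$.

*Upper bounds.* Consider the kernels
$$\sigma_n(s)=\sum_{i=1}^{2^n}\big(p(s,i2^{-n})-p(s,(i-1)2^{-n})\big)^+ .$$
They increase with $n$ and have mass at most $\Lambda$. Let $\sigma(s)$ be their limit. Then $p(s,a)\le p(s,0)+\sigma(s)$ for dyadic $a$, and hence for all $a$ by continuity.

For $u\in(0,1]$, partition $\mathcal S$ into at most $(2/u)^d$ Borel cells of diameter at most $u$. Choose a representative in each cell, and let $[s]_u$ be the representative of $s$. Let $\xi_u$ be the sum of $p(x,0)+\sigma(x)$ over all representatives $x$. Then $\|\xi_u\|\le(1+\Lambda)(2/u)^d$, and
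$$p(s,a)\le\xi_u+R_u(s),\qquad R_u(s):=\sigma(s)+\big(p(s,0)-p([s]_u,0)\big)^+, \tag{5}$$
$$p(s,a)\le\xi_u+\big(p(s,a)-p([s]_u,a)\big)^+. \tag{6}$$
The remainder in (5) does not depend on $a$ and has mass at most $\Lambda(1+u)$. The remainder in (6) has mass at most $\Lambda u$.

Suppose $L<2$, and choose $u$ with $\Lambda(1+u)<1$. By (5), every stationary $\mu$ satisfies $\mu\le\xi_u+\mu R_u$. Iterating gives $\mu\le\sum_{k\ge0}\xi_uR_u^k$. This measure has mass at most $\|\xi_u\|/(1-\Lambda(1+u))$.

Now suppose $L>2$, and let $\nu$ be an $\epsilon$-envelope. For $\mu=\mu P_\phi$, write
$$\mu=(\mu\wedge\nu)P_\phi+(\mu-\nu)^+P_\phi .$$
Apply (5) to the first term. Apply (6) to the second, at scale $v=\epsilon^{1/d}/\Lambda$. This shows that
$$\nu'=\xi_u+\nu R_u+\epsilon\,\xi_v$$
is an $\epsilon^{1+1/d}$-envelope. Moreover, $\epsilon\|\xi_v\|\le(1+\Lambda)(2\Lambda)^d$.

By (6), $\nu_0=\xi_{1/L}$ is a $\frac12$-envelope. Iterate the construction, using $u_k=\Lambda^{-k/(2d)}$ at step $k$. We obtain $\epsilon_k$-envelopes $\nu_k$ with
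$$\epsilon_k=2^{-(1+1/d)^k},\qquad \|\nu_{k+1}\|\le\Lambda(1+u_k)\|\nu_k\|+C\Lambda^{k/2}.$$
Divide by $\Lambda^{k+1}$. Since $\sum_ku_k$ and $\sum_k\Lambda^{-k/2}$ converge,
$$\|\nu_k\|\le C\Lambda^k=C\big(\log_2(1/\epsilon_k)\big)^\gamma .$$
The least $k$ with $\epsilon_k\le\epsilon$ gives the claimed bound.

*Lower bounds.* Let $L\ge2$. Set $B_0=1$ and
$$n_j=\lceil2^{j+2}LB_j^{1/d}\rceil,\qquad B_{j+1}=(n_j+1)B_j,\qquad h_j=\Lambda/n_j\le\tfrac18 .$$
Let $X_j$ consist of $B_j$ points of a grid of spacing $1/n_j$ in $[3\cdot2^{-j-2},2^{-j}]^d$. The choice of $n_j$ ensures that they fit. Write $X_0=\{o\}$ and $\mathcal S=\bigcup_jX_j$. Give each $x\in X_j$ its own children $x_0,\dots,x_{n_j}\in X_{j+1}$, and define
$$p(x,a)=(1-h_j)\delta_o+h_j\sum_{i=0}^{n_j}(1-|n_ja-i|)^+\,\delta_{x_i}.$$

The Lipschitz constant in $a$ is $2h_jn_j=L$. Take distinct $x\in X_j$ and $x'\in X_{j'}$ with $j'\ge j$. Their distance is at least $1/n_j$, and their transition laws differ by at most $2h_j=L/n_j$. So the kernel is $L$-Lipschitz. Every state returns to $o$ with probability at least $1/2$, which gives Assumption 2.2.

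A policy that steers toward $x\in X_j$ gives it stationary mass
$$\mu(o)\prod_{i<j}h_i\ge\frac{\Lambda^j}{2B_j}. \tag{7}$$
Hence $\kappa\ge\frac12\sum_j\Lambda^j=\infty$. Also, $\kappa_\epsilon\ge\Lambda^j/2-\epsilon B_j\ge\Lambda^j/4$ whenever $4B_j\le1/\epsilon$.

Next, $\log B_{j+1}\le(1+1/d)\log B_j+\log(2^{j+3}L)$. It follows that $\log(4B_j)\le C(1+1/d)^j$, and so
$$\Lambda^j\ge c\,(\log 4B_j)^\gamma. \tag{8}$$
Take the largest $j$ with $4B_j\le1/\epsilon$, and apply (8) at $j+1$. This gives $\kappa_\epsilon\ge c(\log\frac1\epsilon)^\gamma$. ∎

**Remark B.1.** The examples in Appendices A.2 and B.1 can be placed on the whole cube. Applying (F1) in the state variable preserves both the reset probability and the Lipschitz constant in the action. For the first example, build it with $L/C_d$ in place of $L$. For the second, insert a factor $C_d$ in the definition of $n_j$ and use spacing $C_d/n_j$.

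### B.2 Proof of Theorem 3.3

*Upper bound.* Fix $\eta\in(0,1)$, and choose $\ell_0\ge0$ with $2L\sum_{\ell>\ell_0}2^{-\eta\ell}\le\frac12$. Choose representatives in the nested dyadic cells of $\mathcal S$ and of $\mathcal A$. For $z=(s,a)$, let $z_\ell$ be its pair of representatives at scale $2^{-\ell}$. Define
$$D_\ell(z)=\big(p(z_\ell)-p(z_{\ell-1})\big)^+,\qquad\text{so that}\quad\|D_\ell(z)\|\le2L2^{-\ell}.$$
For fixed $s$, the measure $D_\ell(s,a)$ depends only on the level-$\ell$ cell of $a$. Let $\bar D_\ell(s)$ be its sum over these $2^{m\ell}$ cells. Let $\xi$ be the sum of $p$ over all representative pairs of level $\ell_0$.

Telescoping gives $p(z)\le\xi+\sum_{\ell>\ell_0}D_\ell(z)$, and the sum has mass at most $\frac12$. Write $D^\phi_\ell(s)=D_\ell(s,\phi(s))$. Iterating $\mu=\mu P_\phi$ then yields
$$\mu\le\sum_{k\ge0}\ \sum_{\ell_1,\dots,\ell_k>\ell_0}\xi D^\phi_{\ell_1}\cdots D^\phi_{\ell_k}.$$

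Write $S=\ell_1+\dots+\ell_k$. The corresponding term has mass at most $\|\xi\|(2L)^k2^{-S}$. It lies below $\xi\bar D_{\ell_1}\cdots\bar D_{\ell_k}$, which does not depend on $\phi$ and has mass at most $\|\xi\|(2L)^k2^{(m-1)S}$. By the choice of $\ell_0$, the sum of $(2L)^k2^{-\eta S}$ over all terms is at most $2$.

Let $\nu$ be the sum of the dominating measures over the terms with $S\le n$. Then
$$\|\nu\|\le2\|\xi\|\,2^{(m-1+\eta)n},\qquad\|(\mu-\nu)^+\|\le2\|\xi\|\,2^{-(1-\eta)n}.$$
Thus $\kappa_\epsilon\le C\epsilon^{-(m-1+\eta)/(1-\eta)}$. Since $\eta$ is arbitrary, the claim follows.

*Lower bound.* For $j\ge1$, let $c_{j,i}$ be the centers of the $2^{jm}$ dyadic cubes of side $2^{-j}$ in $\mathcal A$. Choose distinct states $o$ and $y_{j,i}$. From every state, let action $a$ lead to $y_{j,i}$ with probability
$$\frac1{4j^2}\big(2^{-j-1}-|a-c_{j,i}|\big)^+ .$$
The remaining probability, which exceeds $1/2$, goes to $o$.

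For fixed $j$, these tent functions are positive on disjoint sets. So the Lipschitz constant is at most $2\sum_j1/(4j^2)<1$.

The constant policy $c_{j,i}$ gives $y_{j,i}$ stationary mass $h_j=2^{-j-3}/j^2$. Hence $\kappa_\epsilon\ge2^{jm}(h_j-\epsilon)$. The largest $j$ with $h_j\ge2\epsilon$ satisfies $2^j\ge c/(\epsilon\log^2\frac1\epsilon)$, and this gives the claim. ∎

## C Continuity of the Average Reward

The next lemma is a standard consequence of the Poisson equation. It is a form of the weighted sensitivity bound used by Kar and Singh.

**Lemma C.1.** Let $\mu$ be stationary for a kernel $P$. Let $P'$ satisfy the bound in Assumption 2.2, with stationary distribution $\mu'$. For measurable $g,g':\mathcal S\to[0,1]$,
$$|\mu(g)-\mu'(g')|\le\int\Big(|g(s)-g'(s)|+\frac\tau2\|P(s)-P'(s)\|\Big)\mu(ds).$$

*Proof.* The function $h=\sum_{t\ge0}\big((P')^tg'-\mu'(g')\big)$ satisfies $|h|\le\tau/2$ and $g'-\mu'(g')=h-P'h$. Integrate against $\mu$ and use $\mu(h)=\mu(Ph)$. This gives $\mu(g')-\mu'(g')=\mu((P-P')h)$, and the claim follows. ∎

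*Proof of Corollary 3.4.* By Lemma C.1,
$$|J(\phi)-J(\phi')|\le(L_r+\tau L/2)\,\rho_{\mu_\phi}(\phi,\phi').$$
The first two rows follow by taking $\nu$ to be a normalized $0$-envelope.

For the other rows, take $\epsilon_k$-envelopes $\nu_k$ and put
$$\nu=\sum_{k\ge1}\frac{\nu_k}{k(k+1)\|\nu_k\|}.$$
Since $\rho_{\mathcal A}\le1$, for every $k$ we have
$$\rho_{\mu_\phi}\le\epsilon_k+k(k+1)\|\nu_k\|\,\rho_\nu .$$
For scalar actions, use $\epsilon_k=2^{-2^k}$ and the least $k$ with $\epsilon_k\le u$. For vector actions, use $\epsilon_k=2^{-k}$, envelopes with $\|\nu_k\|\le2\kappa_{\epsilon_k}$, and the least $k$ with $\epsilon_k\le u^{1/m}$. Theorems 3.2 and 3.3 give the stated bounds.

For sharpness, fix any probability measure $\nu$.

*Finite actions.* In the example of Appendix A.2, let $r(s,a)=\mathbb 1\{a=1\}$. Pick a tip $y$ with $\nu(\{y\})\le1/|Y|$, and a policy steering toward it. Changing the action at $y$ from $2$ to $1$ leaves the kernel unchanged and raises $J$ by $\omega$. By (4), $\Omega_\nu(u)\ge c_dL^dK^{(d+1)/2}u$ at $u=1/|Y|$. In this example $\tau$ does not depend on $K$.

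*Scalar actions.* In the example of Appendix B.1, let $r(s,a)=a$. Pick $x\in X_j$ with $\nu(\{x\})\le1/B_j$. Let $\phi$ steer toward $x$ at its ancestors and play $0$ elsewhere. Let $\phi'$ differ only by playing $1$ at $x$.

The index $j$ of the current state evolves independently of the actions. So $x$ and its ancestors have the same stationary masses under both policies. Thus $J(\phi')-J(\phi)$ is the mass of $x$. By (7) and (8), $\Omega_\nu(u)\ge cu(\log\frac1u)^\gamma$ at each $u=1/B_j$.

*Vector actions.* In the example of Appendix B.2, let $r(s,a)=a_1$. Pick $y=y_{j,i}$ with $\nu(\{y\})\le2^{-jm}$, and let $\phi\equiv c_{j,i}$. Let $\phi'$ differ only at $y$, where its first coordinate is changed by $1/2$. Then $\mu_{\phi'}(y)\ge h_j/2$. So $\Omega_\nu(2^{-jm})\ge h_j/4=2^{-j-5}/j^2$. ∎

## D Regret Analysis

### D.1 Proof of Theorem 5.1

We have $B=O(\tau\log T)$. So it suffices to bound the expected regret by $O(\tau\sqrt{\Gamma TB\beta\log T})$. This is trivial if $B\Gamma>T$, so assume $B\Gamma\le T$.

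Let $H=nB$ be the episode length and $\bar k=\lceil T/H\rceil$ the number of episodes. Then
$$H\Gamma\le2\sqrt{TB\Gamma},\qquad \bar k\le1+\sqrt{T\Gamma},\qquad \bar kH\le3T. \tag{9}$$
Put $\Delta_k=\sup_\Phi J-J(\phi_k)$. By Assumption 2.2, the transient at the start of an episode costs at most $\tau/2$ in expectation. Hence
$$\mathbb E\,\mathcal R_\Phi(T)\le H\,\mathbb E\sum_{k\le\bar k}\Delta_k+\tau\bar k/2. \tag{10}$$

*Confidence sets.* Let $h_q^2(s,a)=1-\int\sqrt{dp(s,a)\,dq(s,a)}$ be the squared Hellinger distance. Let $e_i(q)$ be the expectation of $h_q^2$ at the $i$-th recorded state–action pair, given the history at the start of its block. Let $\ell_j$ be the log-likelihood of the first $j$ recorded transitions.

The square root of the $i$-th likelihood ratio $q/p$ has conditional mean $1-e_i(q)\le e^{-e_i(q)}$. Therefore
$$\exp\Big(\tfrac12\big(\ell_j(q)-\ell_j(p)\big)+\sum_{i\le j}e_i(q)\Big)$$
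is a nonnegative supermartingale in $j$. By Ville's inequality and a union bound, with probability at least $1-1/T$ its exponent is at most $\beta$ for all $j$ and $q$. On this event, $p\in\mathcal P_k$ for every $k$. Also $\sum_ie_i(q_k)\le2\beta$, where the sum runs over the blocks before episode $k$.

Let $\lambda_k$ be the stationary state–action distribution of $\phi_k$ under $p$. Each pair recorded in episode $k$ has conditional law within $1/T$ of $\lambda_k$. So, on the same event,
$$n\sum_{i<k}\lambda_i(h_{q_k}^2)\le2\beta+1. \tag{11}$$
Optimism, Lemma C.1 and the bound $\|p(s,a)-q(s,a)\|\le2\sqrt2\,h_q(s,a)$ give
$$\Delta_k\le1/T+\sqrt2\,\tau\,\lambda_k(h_{q_k}). \tag{12}$$

*Summation.* This step follows Xie et al. Let $\bar\nu$ be the product of the measure in Theorem 3.1(i) with counting measure on $\mathcal A$. Then $\|\bar\nu\|\le\Gamma$, and $g_k=d\lambda_k/d\bar\nu\le1$. Put $G_k=\sum_{i<k}g_i$. Pointwise,
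$$\sum_kg_k\mathbb 1\{G_k<1\}\le2,\qquad \sum_k\frac{g_k^2}{G_k}\mathbb 1\{G_k\ge1\}\le2\log T.$$
The second bound follows from $x\le2\log(1+x)$ on $[0,1]$ by telescoping.

Split each integral $\lambda_k(h_{q_k})$ according to whether $G_k<1$. Cauchy–Schwarz and (11) yield
$$\sum_k\lambda_k(h_{q_k})\le2\Gamma+\sqrt{2\Gamma\log T}\,\sqrt{\bar k(2\beta+1)/n}.$$
By (9), $H\sqrt{\bar k/n}\le\sqrt{3TB}$. Substituting into (12) and (10) gives the required bound. The failure event adds at most $3$. ∎

### D.2 Proof of Theorem 5.2

We hide one favorable action in the example of Appendix A.2, in the manner of Jaksch, Ortner, and Auer (2010). Call the kernel of that example $p_0$. Start at the root. Give reward $1$ at good states and $0$ elsewhere.

For $z=(y,a)\in Y\times\mathcal A$, obtain $p_z$ from $p_0$ by changing the good and bad probabilities at $z$ to $\frac12+\Delta$ and $\frac12-\Delta$. If $\Delta\le b^{-d}/4$, this kernel is still $L$-Lipschitz. Let $\mathcal P=\{p_z\}$ and $M=|\mathcal P|=K|Y|\ge32$. The stated bounds on $\tau$ and $\log M$ hold.

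Let $V$ count the times $t\le T-2$ with $s_t\in Y$. Let $V_z$ count those with $(s_t,a_t)=z$.

Define the *level* of a state as its depth in the tree or its stage in a gadget, with the good and bad states forming one further level. The level is a finite Markov chain with resets. Its law depends on neither the actions nor the kernel chosen. So the same is true of $V$. Moreover, $V/T\to\omega$ in probability, and $Z:=\mathbb EV=\omega T+O(1/\eta)$.

Under $p_z$, the expected total reward is $(1-\eta)(Z/2+\Delta\,\mathbb E_zV_z)$. The policy that steers toward $z$ has average reward $(1-\eta)\omega(\frac12+\Delta)$. Therefore
$$\mathbb E_z\mathcal R_\Phi(T)\ge\tfrac12\Delta\,\mathbb E_z[V-V_z]-O(1/\eta). \tag{13}$$

Set $\Delta=\frac18\sqrt{M/(2Z)}$, which is at most $b^{-d}/4$ for large $T$. Given an algorithm, choose $z$ with $\mathbb E_0V_z\le Z/M$. The chain rule for relative entropy, applied to the trajectory up to $s_{T-1}$, gives
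$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\le4\Delta^2\,\mathbb E_0V_z\le\tfrac1{32}.$$
By the inequalities of Markov and Pinsker,
$$\mathbb P_z(V_z\ge Z/4)\le\frac4M+\frac18\le\frac14 .$$
For large $T$ we also have $\mathbb P_z(V\ge Z/2)\ge\frac34$. Since $V\ge V_z$, it follows that $\mathbb E_z[V-V_z]\ge Z/8$.

Now (13) and (4) give, for large $T$,
$$\mathbb E_z\mathcal R_\Phi(T)\ge c\sqrt{K|Y|\,\omega\,T}\ge c_d\sqrt{L^dK^{(d+3)/2}\,T}.$$
∎
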